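\documentclass{article}
\usepackage{times,a4wide,amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bgamma}{\bar{\gamma}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Does (stochastic) subgradient descent on homogeneous neural networks
reach a critical point of the margin?}
\author{Claude}
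\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nonsmooth homogeneous network, the normalized iterates of constant step
stochastic subgradient descent (SGD) are known to approach the zeros of a
conservative field of the normalized margin. We ask whether they approach
Clarke critical points of the margin itself. They need not. On a two-layer
ReLU network whose only critical direction of positive margin is the global
maximizer, SGD can converge, from an open set of initializations, to a
direction with an arbitrarily smaller margin. With first-layer biases,
noncritical limits occur on an open set of datasets. Without biases, at any
depth and from almost every initialization, they are confined to an algebraic
hypersurface of datasets. Off this hypersurface, the limiting margin alone
determines the multipliers of the samples and the Gram matrix of a fully
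connected first layer. Finally, on every dataset, each limit point is critical
for a fixed convex combination of the signed predictions. This condition is
strictly stronger than the known KKT condition.
\end{abstract}

\section{Introduction}

Consider a network $\Phi(x;w)$ that is positively homogeneous in its weights,
trained on labeled samples $(x_i,y_i)_{i\le n}$ with the exponential or the
logistic loss. Its signed predictions and its margin are
\[
p_i(w)=y_i\Phi(x_i;w),\qquad \sm(w)=\min_{i\le n}p_i(w).
\]
Once the data are separated, the weights diverge and the object of interest is
their direction. \citet{LL} proved that the limit directions of the subgradient
flow satisfy the KKT conditions of the max-margin problem. \citet{SS} obtained
the corresponding statement for constant step SGD on nonsmooth networks. They
view the normalized iterates $u_k=w_k/\norm{w_k}$ as a discretization, on the
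sphere, of the flow of
\begin{equation}\label{eq:barD}
\bar D(u)=\conv\bigcup_{i:\,p_i(u)=\sm(u)}D_i(u),
\end{equation}
where $D_i$ is the field that backpropagation computes for $p_i$. Since
$\bar D$ is a conservative field of $\sm$, its zeros on the sphere can be
regarded as critical points of the margin.

As these authors point out, $\bar D$ may be larger than the Clarke
subdifferential $\partial\sm$, even when $D_i=\partial p_i$. It depends on how
the margin is written as a minimum. The difference could be an artifact of the
proof. In ordinary stochastic optimization, the additional critical points of a
conservative field are avoided from almost every initialization
\citep{BP20,BHS}. We therefore ask whether \emph{randomly initialized SGD
reaches a critical point of the margin itself}. The answer decides whether the
landscape of the margin is enough to predict where training can end.

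\paragraph{Main contributions}
\begin{enumerate}
\item In general the answer is negative (Theorem~\ref{thm:counter}). Two-layer
ReLU networks, convolutional or fully connected, have noncritical directions
that attract SGD from an open set, for every step-size and batch-size. For a
convolutional network with biases, this happens on an open set of datasets.
\item On every dataset, each limit point is a Clarke critical point of
$\sum_i\lambda_ip_i$ on the sphere, where $\lambda$ is a limit point of the
weights that the loss puts on the samples (Theorem~\ref{thm:lagr}). This
strictly reduces the limit set of \citet{SS} and removes its dependence on
backpropagation.
\item For bias-free networks of any depth, the answer is positive for every
dataset outside an algebraic hypersurface (Theorem~\ref{thm:generic}). On such
a dataset the critical directions are also rigid: two runs that reach the same
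margin have the same multipliers and, up to an orthogonal transformation, the
same fully connected first layer.
\end{enumerate}
The last two results hold for almost every initialization and all but finitely
many step-sizes. The second one cannot be read from the limiting differential
inclusion, whose convex hull mixes different sample weights. We work instead on
time windows so short that these weights are frozen, and prove an energy
inequality that is uniform in the length of the window.

\paragraph{Organization of the paper}
Section~\ref{sec:rw} discusses earlier work, and Sections~\ref{sec:prelim}
and~\ref{sec:setting} fix the tools and the setting. The results are stated in
Section~\ref{sec:main}. Theorem~\ref{thm:lagr} is proved in
Section~\ref{sec:proof}, and the other proofs are in the appendices.

\section{Related works}\label{sec:rw}

\paragraph{Linear models}
For logistic regression, \citet{Soudry} showed that the multipliers of the
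max-margin problem are unique for almost every dataset. For linear
convolutional networks, \citet{Gunasekar} assume that the gradients of the loss
with respect to the predictor converge in direction. Theorem~\ref{thm:generic}
extends the first statement to deep ReLU networks, whose KKT points typically
form continua. For smooth networks and generic data, it also gives convergence
of the sample weights.

\paragraph{Homogeneous networks}
The closest work is \citet{SS}, whose results we use as a starting point. It
builds on \citet{LL}; see also \citet{JT} for directional convergence of the
flow. \citet{VSS} showed that the limit need not be a local maximizer. In their
two-layer fully connected ReLU example, the margin improves by reviving a
neuron whose weights have vanished. That is a second-order effect, and the
limit is still critical. Our examples fail at first order.

\paragraph{Nonsmooth stochastic optimization}
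\citet{DDKL} proved that the limit points of the stochastic subgradient method
on a tame function are Clarke critical. \citet{Li} shows that they may fail to
be critical in the finer, limiting sense. Quantitative descent estimates for a
fixed tame function were obtained by \citet{LS} and \citet{CS}, and limits of
gradients along definable families were studied by \citet{Sch}. We need a
weaker estimate, but uniformly over a family of functions and over all scales,
and we give a short direct proof.

\paragraph{Generic semialgebraic problems}
Using Sard's theorem to obtain qualification conditions and unique multipliers
after a perturbation is classical; see \citet{DIL} and \citet{BHP}. We apply
this idea to the perturbations available by moving the data, and combine it
with an envelope formula.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Semialgebraic functions.}
We use the following standard facts \citep{BCR,vdD}.
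\begin{enumerate}[label=(S\arabic*)]
\item A set defined by a first-order formula from semialgebraic sets is
semialgebraic. A semialgebraic set with empty interior lies in the zero set of
a nonzero polynomial.
\item The domain of a semialgebraic map splits into finitely many connected
semialgebraic analytic manifolds on which the map is analytic.
\item A semialgebraic set-valued map with nonempty values has a semialgebraic
selection.
\item For a semialgebraic family of real functions of one variable, there is
$N_0$ such that the domain of each member splits into at most $N_0$ points and
intervals on which it is $C^1$ and monotone.
\end{enumerate}

\paragraph{Clarke subgradients and conservative fields.}
For a locally Lipschitz $f$, the set $\partial f(w)$ is the convex hull of the
limits of gradients at points tending to $w$. The map $\partial f$ is locally
bounded and has a closed graph. The subdifferential of a sum lies in the sum of
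the subdifferentials, and that of a finite minimum lies in the convex hull of
the subdifferentials of the active functions \citep{Clarke}.

A \emph{conservative field} of $f$ is a locally bounded map $D$, with closed
graph and nonempty values, such that along every absolutely continuous curve,
for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}f(w(t))=\ip{g}{\dot w(t)}\quad\text{for all }g\in D(w(t)).
\end{equation}
Such a field equals $\{\nabla f\}$ almost everywhere \citep{BP21}. If $f$ is
semialgebraic, then $\partial f$ is conservative \citep{DDKL}.

\paragraph{Critical directions.}
If $f$ is positively $L$-homogeneous, then $\ip gw=Lf(w)$ for all
$g\in\partial f(w)$. We call $u\in\Sd$ a \emph{critical direction} of $f$ if
some element of $\partial f(u)$ is normal to the sphere, that is, if
$Lf(u)u\in\partial f(u)$. Equivalently,
$0\in\partial(f/\norm{\cdot}^L)(u)$.

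\section{Problem setting}\label{sec:setting}

We keep the hypotheses of \citet{SS}.

\begin{assumption}\label{a:1}
The loss is $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. The functions
$p_1,\dots,p_n:\R^d\to\R$ are locally Lipschitz, semialgebraic and positively
$L$-homogeneous, for an integer $L\ge1$.
\end{assumption}

\begin{assumption}\label{a:2}
Each $p_i$ has a semialgebraic, positively $(L-1)$-homogeneous conservative
field $D_i$, with a measurable selection $\mathsf a_i$ such that
$\ip{\mathsf a_i(w)}{w}=Lp_i(w)$.
\end{assumption}

Given a step-size $\gamma>0$ and independent uniform batches
$B_k\subset\{1,\dots,n\}$ of size $n_b$, the iterates are
\begin{equation}\label{eq:sgd}\tag{SGD}
w_{k+1}=w_k-\frac{\gamma}{n_b}\sum_{i\in B_k}\ell'(p_i(w_k))\,\mathsf a_i(w_k).
\end{equation}
Gradient descent is the case $n_b=n$. The late stage of training is the event
$\cE=[\liminf\sm(u_k)>0]$. The scale, the \emph{sample weights} and the
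effective step-size are
\[
\rho_k=\norm{w_k}^L,\qquad
\lambda_{i,k}=\frac{\ell'(p_i(w_k))}{\sum_{j}\ell'(p_j(w_k))},\qquad
\bgamma_k=\frac\gamma n\norm{w_k}^{L-2}\sum_{j}|\ell'(p_j(w_k))|.
\]
The vector $\lambda_k=(\lambda_{i,k})_i$ lies in the probability simplex
$\Delta$. For $T>0$, let $\cT_{k,T}$ be the set of $k'\ge k$ with
$\bgamma_k+\dots+\bgamma_{k'}\le T$. Let $\cZ_s$ be the set of $u\in\Sd$ such
that $\bar D(u)$ contains a multiple of $u$.

\begin{theorem}[{\citealp[Sections 5 and 6]{SS}}]\label{thm:SS}
Under Assumptions~\ref{a:1}--\ref{a:2}, the following holds almost surely on
$\cE$. The margin $\sm(u_k)$ tends to some $\sm_\infty>0$, and
$\dist(u_k,\cZ_s)\to0$. Moreover $\rho_k\asymp\log k$,
$\sum_k\bgamma_k=\infty$, and $\bgamma_k\le k^{-c}$ eventually, for a random
$c>0$. Finally,
\begin{equation}\label{eq:rec}
u_{k+1}=u_k+\bgamma_k(I-u_ku_k^\top)\sum_i\lambda_{i,k}
\frac{\mathsf a_i(w_k)}{\norm{w_k}^{L-1}}+\bgamma_k\eta_{k+1}+O(\bgamma_k^2),
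\end{equation}
where $(\eta_k)$ is a martingale difference sequence bounded by a deterministic
constant.
\end{theorem}

For $\lambda\in\Delta$, write $p_\lambda=\sum_i\lambda_ip_i$.

\begin{definition}
Let $u\in\Sd$ satisfy $\sm(u)>0$, and let $\lambda\in\Delta$ be supported on
$\{i:p_i(u)=\sm(u)\}$. We call $(u,\lambda)$
\begin{itemize}
\item a \emph{KKT pair} if $L\sm(u)u\in\sum_i\lambda_i\partial p_i(u)$;
\item a \emph{Lagrangian pair} if $L\sm(u)u\in\partial p_\lambda(u)$, that is,
if $u$ is a critical direction of $p_\lambda$.
\end{itemize}
\end{definition}

When $D_i=\partial p_i$, KKT pairs describe the points of $\cZ_s$ with positive
margin. Every Lagrangian pair is a KKT pair, and every critical direction of
$\sm$ with positive margin belongs to a KKT pair. In a KKT pair, each sample
chooses its own subgradient. In a Lagrangian pair, all samples must be
differentiated at the same nearby points, as in Clarke's multiplier rule.

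The generic results require one more hypothesis.

\begin{assumption}\label{a:3}
One has $p_i(w)=y_i\Phi(x_i;w)$ with $x_i\in\R^{d_0}$ and fixed labels. The
function $\Phi$ is semialgebraic, it is locally Lipschitz and positively
$L$-homogeneous in $w$, and $\Phi(tx;w)=t\Phi(x;w)$ for all $t>0$.
\end{assumption}

\paragraph{On Assumption~\ref{a:3}.}
It covers bias-free networks of any depth made of linear, convolutional, ReLU,
LeakyReLU and pooling layers. It excludes first-layer biases, which
Assumption~\ref{a:1} allows. We say that the first layer is \emph{fully
connected} if $w=(W,\theta)$, where $W$ is a matrix and $\Phi(x;w)$ depends
only on $(Wx,\theta)$. We then write $U$ for the first-layer block of a
direction $u$.

\section{Main results}\label{sec:main}

We start with the negative answer. Consider the two-layer network
\begin{equation}\label{eq:net}
\Phi(x;w)=\sum_{j=1}^Ja_j\sum_{s=1}^P\sigma(\ip{v_j}{x^s}),\qquad
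\sigma(z)=\max(z,0),
\end{equation}
on inputs made of $P$ patches $x^1,\dots,x^P$. All the weights
$w=(a_j,v_j)_j$ are trained by backpropagation. The network is fully connected
if $P=1$. Biases are obtained by appending the coordinate $1$ to every patch.

We call $u^*\in\Sd$ a \emph{spurious attractor} if $\sm(u^*)>0$, $u^*$ is not a
critical direction of $\sm$, and the following holds. For either loss, every
$\gamma>0$, every $n_b$ and every $\delta>0$, there is a nonempty open set of
initializations from which $u_k\to u^*$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:counter}
The network~\eqref{eq:net} has a spurious attractor $u^*$ in each of the
following cases.
\begin{enumerate}[label=\roman*)]
\item One filter, two patches, no bias, and a dataset of two samples depending
on an arbitrary $\varepsilon>0$. Here $\sm$ is a polynomial on $[\sm>0]$, its
only critical direction in this set is its global maximizer, and
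$\sm(u^*)\le\varepsilon\max_{\Sd}\sm$.
\item Three fully connected neurons, no bias, and a dataset of six samples in
$\R^4$.
\item Three filters with biases, two scalar patches, and every dataset in a
nonempty open subset of $(\R^2)^5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. The first case shows the mechanism.
The predictions are
\begin{equation}\label{eq:toy}
p_1=a\,\sigma(\ip v\zeta),\qquad p_2=p_1+a\,\sigma(\ip v\xi),\qquad
\zeta=(1,\varepsilon),\quad\xi=(-4,0).
\end{equation}
Wherever the margin is positive it equals $p_1$, so it ignores the second
sample. The loss does not ignore it as long as $p_2-p_1$ stays bounded. SGD
keeps this gap near $\log 3$, and the patch $\xi$ keeps pulling on the filter.
After normalization the gap vanishes, but the pull remains.

The next theorem identifies a function for which the limit is always critical.
We first set aside the iterates that land exactly on a kink. The idea is due to
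\citet{BP20} and \citet{BHS}, and we include a proof in
Appendix~\ref{app:init}.

\begin{lemma}\label{lm:init}
Under Assumptions~\ref{a:1}--\ref{a:2}, for all but finitely many $\gamma>0$
and almost every $w_0$, the following holds for every sequence of batches and
all $i,k$: $w_k\ne0$, $p_i$ is differentiable at $w_k$, and
$\mathsf a_i(w_k)=\nabla p_i(w_k)$.
\end{lemma}

We call $(\gamma,w_0)$ \emph{regular} when this conclusion holds.

\begin{theorem}\label{thm:lagr}
Let Assumptions~\ref{a:1}--\ref{a:2} hold and let $(\gamma,w_0)$ be regular.
Almost surely on $\cE$, every limit point $u$ of $(u_k)$ belongs to a
Lagrangian pair $(u,\lambda)$ that is a limit point of $(u_k,\lambda_k)$.
Moreover, if $\cK$ denotes the set of Lagrangian pairs of margin $\sm_\infty$,
then for every $T>0$,
\begin{equation}\label{eq:window}
\sum_{k'\in\cT_{k,T}}\bgamma_{k'}\dist\big((u_{k'},\lambda_{k'}),\cK\big)
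\xrightarrow[k\to\infty]{}0.
\end{equation}
\end{theorem}

\begin{remark}
The improvement over Theorem~\ref{thm:SS} is strict on open sets of datasets.
Take $\Phi=\sigma(v_1x)+\sigma(v_2x)-\sigma(v_3x)$ and scalar inputs
$x_1>0>x_2$ with labels $1,-1$. The direction of $(1/x_1,0,1/x_2)$ belongs to a
KKT pair, and its multipliers are necessarily both positive. But the second
coordinate of every element of $\partial p_\lambda$ lies between
$\lambda_1x_1$ and $\lambda_2|x_2|$. Hence this direction belongs to no
Lagrangian pair.
\end{remark}

\begin{remark}
Repeating a sample changes neither $\sm$ nor $\cZ_s$, yet it can destroy an
attractor. In~\eqref{eq:toy}, the filter of $u^*$ is parallel to $(0,1)$, so
every KKT pair at $u^*$ gives weight at least $1/4$ to $p_2$. If the first
sample appears four times, then $p_2\ge p_1$ bounds the weight of $p_2$ by
$1/5$ whenever $a>0$. By Theorem~\ref{thm:lagr}, for regular $(\gamma,w_0)$,
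$u^*$ is then almost surely not a limit point on $\cE$.
\end{remark}

We now turn to generic datasets. For every dataset, KKT pairs have only
finitely many margin values (Lemma~\ref{lm:env}).

\begin{proposition}\label{prop:generic}
Under Assumption~\ref{a:3}, there is a nonzero polynomial $\Pi$ on
$(\R^{d_0})^n$ such that the following holds whenever
$\Pi(x_1,\dots,x_n)\ne0$.
\begin{enumerate}[label=\roman*)]
\item If $\sm(w)>0$, then
$\partial\sm(w)=\conv\bigcup_{i:\,p_i(w)=\sm(w)}\partial p_i(w)$.
\item Two KKT pairs $(u,\lambda)$ and $(u',\lambda')$ with $\sm(u)=\sm(u')$
satisfy $\lambda=\lambda'$. If the first layer is fully connected, they also
satisfy $U^\top U=U'^\top U'$.
\end{enumerate}
\end{proposition}

For each of the finitely many margin values $\mu$, we denote these common
quantities by $\lambda^\mu$ and $\Sigma^\mu$.

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{a:1}--\ref{a:3} hold, let $\Pi(x_1,\dots,x_n)\ne0$, and
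let $(\gamma,w_0)$ be regular. Almost surely on $\cE$, with $\mu=\sm_\infty$:
\begin{enumerate}[label=\roman*)]
\item every limit point of $(u_k)$ is a critical direction of $\sm$ and of
$p_{\lambda^\mu}$;
\item $\sum_{k'\in\cT_{k,T}}\bgamma_{k'}\norm{\lambda_{k'}-\lambda^\mu}\to0$
for every $T>0$;
\item if the first layer is fully connected, then $U_k^\top U_k\to\Sigma^\mu$;
\item if the $p_i$ are $C^1$ near the limit points of $(u_k)$, then
$\lambda_k\to\lambda^\mu$.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app:generic}. Thus the
initialization, the batches, the step-size and the loss influence
$\lambda^\mu$ and $\Sigma^\mu$ only through the number $\mu$. The reason is
that these quantities are derivatives of the critical value with respect to the
data. For instance, $\lambda_i^\mu$ is the derivative of $\log\mu$ with respect
to $\log\norm{x_i}$.

By Theorem~\ref{thm:counter}, point i) requires both the genericity of the data
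and the absence of biases. Nor can it be strengthened to the absence of ascent
directions. Take $\Phi=\sigma(\ip{v_1}x)+\sigma(\ip{v_2}x)$ and one positive
sample $x$, on which only the first neuron is initially active. Then
$u_k\to(x/\norm x,0)$, where the margin increases at first order along $(0,x)$.

Two questions are left open. We do not know whether point iv) holds without
smoothness, or whether fully connected networks with first-layer biases have
spurious attractors on an open set of datasets.

\section{Proof of Theorem~\ref{thm:lagr}}\label{sec:proof}

Put $q_i(x)=p_i(x)/\max(\norm x,1/2)^L$ and $q_\lambda=\sum_i\lambda_iq_i$.
These functions are semialgebraic and $M$-Lipschitz on $\R^d$ for some $M$. Let
$\Omega$ be the dense semialgebraic set on which all the $q_i$ are
differentiable. For regular $(\gamma,w_0)$ we have $u_k\in\Omega$,
and~\eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
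u_{k+1}=u_k+\bgamma_k\nabla q_{\lambda_k}(u_k)+\bgamma_k\eta_{k+1}
+O(\bgamma_k^2).
\end{equation}

The first lemma says that the chain rule along a segment survives if the
gradients are evaluated anywhere in a tube around it.

\begin{lemma}\label{lm:tube}
There is $C_0$ with the following property. Let $\lambda\in\Delta$,
$a,b\in\R^d$, $r>0$ and $c(s)=a+s(b-a)$. Let $g:[0,1]\to\R^d$ be measurable,
with $g(s)\in\{\nabla q_\lambda(z):z\in\Omega,\ \norm{z-c(s)}\le r\}$ almost
everywhere. Then
\[
\Big|q_\lambda(b)-q_\lambda(a)-\int_0^1\ip{g(s)}{b-a}\,ds\Big|\le C_0r.
\]
\end{lemma}

\begin{proof}
Write $f=q_\lambda$. At the points $s$ where $f\circ c$ is differentiable, let
\[
\omega(s)=\sup\big\{|\ip{\nabla f(z)}{b-a}-(f\circ c)'(s)|:
z\in\Omega,\ \norm{z-c(s)}\le r\big\}.
\]
It suffices to bound $\int_0^1\omega$. By (S1) and (S3), we can choose a point
$z(s)$ attaining at least half of this supremum, semialgebraically in
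$(\lambda,a,b,r,s)$. For all but finitely many $s$,
\[
\ip{\nabla f(z)}{b-a}-(f\circ c)'=(f\circ z-f\circ c)'-\ip{\nabla f(z)}{(z-c)'}.
\]
The function $f\circ z-f\circ c$ is bounded by $Mr$, and the coordinates of
$z-c$ are bounded by $r$. By (S4), each of these functions has at most $N_0$
monotone $C^1$ pieces, with $N_0$ independent of $(\lambda,a,b,r)$. Integrating
piece by piece gives $\int_0^1\omega\le4N_0M(d+1)r$.
\end{proof}

We deduce an energy inequality in which the tolerance $\delta$ does not depend
on the duration $h$. The proof finds a scale at which the curve is nearly
straight, by the martingale argument that is standard in quantitative
differentiation.

\begin{lemma}\label{lm:energy}
For every $\epsilon>0$ there is $\delta>0$ with the following property. Let
$\lambda\in\Delta$, $h>0$, and let $y:[0,h]\to\R^d$ be absolutely continuous,
with $\dot y(t)\in\{\nabla q_\lambda(z):z\in\Omega,\ \norm{z-y(t)}\le\delta h\}$
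almost everywhere. Then
\[
q_\lambda(y(h))-q_\lambda(y(0))\ge\frac{\norm{y(h)-y(0)}^2}{h}-\epsilon h.
\]
\end{lemma}

\begin{proof}
Fix an integer $N\ge2$. Let $\mathcal P_j$ be the partition of $[0,h]$ into
$N^j$ equal intervals, and let $g_j$ be obtained by averaging $\dot y$ on each
of them. The functions $g_{j+1}-g_j$ are orthogonal in $L^2$, and
$\norm{\dot y}\le M$. Hence there is $j<N$ with
$\int_0^h\norm{g_{j+1}-g_j}^2\le M^2h/N$.

For $I\in\mathcal P_j$, let $a_I,b_I$ be the values of $y$ at the endpoints of
$I$. Let $e_I$ be the uniform distance on $I$ between $y$ and its affine
interpolant. Writing $\dot y-g_j=(g_{j+1}-g_j)+(\dot y-g_{j+1})$ gives
\[
e_I\le\int_I\norm{g_{j+1}-g_j}+\frac{2M|I|}N,\qquad\text{hence}\qquad
\sum_Ie_I\le\frac{3Mh}{\sqrt N}.
\]
Lemma~\ref{lm:tube}, applied with $r=e_I+\delta h$ and with $\dot y$
reparametrized on $[0,1]$, yields
\[
q_\lambda(b_I)-q_\lambda(a_I)\ge\frac{\norm{b_I-a_I}^2}{|I|}-C_0(e_I+\delta h).
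\]
Sum over $I$ and use the Cauchy--Schwarz inequality. The total error is at most
$C_0(3M/\sqrt N+N^N\delta)h$. It remains to choose $N$, and then $\delta$.
\end{proof}

We now prove the theorem in four steps.

\emph{Claim on the noise.} Fix $k$ and a rational $b>0$. In the series
$\sum_{k'\ge k}\bgamma_{k'}\eta_{k'+1}$, keep only the terms with
$k'\in\cT_{k,1}$ and $\bgamma_{k'}\le k^{-b}$. This gives a martingale whose
increments have predictable bounds, the squares of which sum to at most
$Ck^{-b}$. By the maximal Azuma--Hoeffding inequality, its norm ever exceeds
$k^{-b/4}$ with probability at most $2d\exp(-k^{b/2}/C')$. By the
Borel--Cantelli lemma and Theorem~\ref{thm:SS}, almost surely on $\cE$ there is
$b>0$ such that, for large $k$,
\begin{equation}\label{eq:noise}
\max_{k''\in\cT_{k,1}}\Big\lVert\sum_{k'=k}^{k''}\bgamma_{k'}\eta_{k'+1}
\Big\rVert\le k^{-b/4}.
\end{equation}
From now on we fix such a trajectory.

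\emph{Claim on the weights.} Starting from a large $k_0$, let $k_{j+1}$ be the
first index for which
\[
h_j:=\sum_{k_j\le k<k_{j+1}}\bgamma_k\ge(\log k_j)^{-2}.
\]
By Theorem~\ref{thm:SS}, $h_j\sim(\log k_j)^{-2}$ and $\rho_{k_j}h_j\to0$. The
update satisfies $\norm{w_{k+1}-w_k}\le C\bgamma_k\norm{w_k}$. Over the block
$k_j\le k\le k_{j+1}$, the direction $u_k$ therefore moves by $O(h_j)$, while
$\rho_k$ and the $p_i(w_k)$ move by $O(\rho_{k_j}h_j)=o(1)$. For both losses,
\begin{equation}\label{eq:gibbs}
\lambda_{i,k}=(1+o(1))\,\frac{e^{-p_i(w_k)}}{\sum_{i'}e^{-p_{i'}(w_k)}}.
\end{equation}
It follows that $\lambda_k=\lambda_{k_j}+o(1)$, uniformly over the block.

\emph{Claim on the energy.} Let $f_j=q_{\lambda_{k_j}}$ and
\[
V_j=\frac1{h_j}\sum_{k_j\le k<k_{j+1}}\bgamma_k\nabla f_j(u_k).
\]
Let $y$ start at $u_{k_j}$ and move with velocity $\nabla f_j(u_k)$ for a time
$\bgamma_k$, successively for each $k$ in the block. By~\eqref{eq:rec2},
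\eqref{eq:noise} and the previous claim, $y$ is within $o(h_j)$ of $u_k$ during
the step of index $k$, and it ends within $o(h_j)$ of $u_{k_{j+1}}$.
Lemma~\ref{lm:energy} gives
\[
f_j(u_{k_{j+1}})-f_j(u_{k_j})\ge h_j\norm{V_j}^2-o(h_j).
\]

To sum these inequalities, we use the smoothed margin of \citet{LL}. For
$z\in\R^n$, let $\psi(\rho,z)=-\rho^{-1}\log\sum_ie^{-\rho z_i}$, and set
$S_j=\psi\big(\rho_{k_j},(q_i(u_{k_j}))_i\big)$. Then $S_j\to\sm_\infty$. The
gradient of $\psi$ in $z$ is the vector of ratios in~\eqref{eq:gibbs}, its
Hessian in $z$ has norm at most $\rho$, and
$|\partial_\rho\psi|\le\rho^{-2}\log n$. Hence
\begin{align}
S_{j+1}-S_j&=f_j(u_{k_{j+1}})-f_j(u_{k_j})+o(h_j)
+O\big(\rho_{k_j}h_j^2+h_j/\rho_{k_j}\big)\nonumber\\
&\ge h_j\norm{V_j}^2-o(h_j).\label{eq:ascent}
\end{align}
The blocks that meet $\cT_{k,T}$ have total length $T+o(1)$. Since $(S_j)$
converges, summing~\eqref{eq:ascent} over these blocks gives
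\begin{equation}\label{eq:slow}
\sum_{j:\,[k_j,k_{j+1})\cap\cT_{k,T}\ne\emptyset}h_j\norm{V_j}^2
\xrightarrow[k\to\infty]{}0.
\end{equation}

\emph{Claim on the limit points.} Suppose that, along a subsequence, $V_j\to0$
and $(u_{k_j},\lambda_{k_j})\to(u,\lambda)$. Then $\sm(u)=\sm_\infty$, and
by~\eqref{eq:gibbs} we have $\lambda_i=0$ whenever $p_i(u)>\sm(u)$. Up to
$o(1)$, $V_j$ is a convex combination of gradients of the \emph{fixed} function
$q_\lambda$ at points tending to $u$. Thus $0\in\partial q_\lambda(u)$, and
$(u,\lambda)\in\cK$.

Now let $u$ be any limit point of $(u_k)$. Over $\cT_{k,T}$ the direction moves
by at most $CT$. Apply~\eqref{eq:slow} along indices $k$ with $u_k\to u$, and
let $T\to0$ by a diagonal argument. This produces blocks with $u_{k_j}\to u$
and $V_j\to0$, which proves the first assertion.

Finally, fix $\epsilon>0$. By compactness, there is $\epsilon'>0$ such that,
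for large $j$, $\norm{V_j}<\epsilon'$ implies
$\dist((u_k,\lambda_k),\cK)<\epsilon$ throughout the block.
By~\eqref{eq:slow}, the other blocks meeting $\cT_{k,T}$ have total length
$o(1)$. The upper limit of the sum in~\eqref{eq:window} is therefore at most
$\epsilon T$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Bianchi et~al.(2022)]{BHS}
P.~Bianchi, W.~Hachem and S.~Schechtman. Convergence of constant step
stochastic gradient descent for non-smooth non-convex functions.
\emph{Set-Valued and Variational Analysis}, 2022.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer,
1998.

\bibitem[Bolte et~al.(2018)]{BHP}
J.~Bolte, A.~Hochart and E.~Pauwels. Qualification conditions in semialgebraic
programming. \emph{SIAM Journal on Optimization}, 2018.

\bibitem[Bolte and Pauwels(2020)]{BP20}
J.~Bolte and E.~Pauwels. A mathematical model for automatic differentiation in
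machine learning. \emph{NeurIPS}, 2020.

\bibitem[Bolte and Pauwels(2021)]{BP21}
J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic
differentiation, stochastic gradient methods and deep learning.
\emph{Mathematical Programming}, 2021.

\bibitem[Chzhen and Schechtman(2026)]{CS}
E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on
semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem[Clarke(1983)]{Clarke}
F.~H.~Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Daniilidis and Pang(2011)]{DP}
A.~Daniilidis and C.~H.~J.~Pang. Continuity and differentiability of set-valued
maps revisited in the light of tame geometry. \emph{Journal of the London
Mathematical Society}, 2011.

\bibitem[Davis et~al.(2020)]{DDKL}
D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D.~Lee. Stochastic subgradient
method converges on tame functions. \emph{Foundations of Computational
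Mathematics}, 2020.

\bibitem[Drusvyatskiy et~al.(2016)]{DIL}
D.~Drusvyatskiy, A.~D.~Ioffe and A.~S.~Lewis. Generic minimizing behavior in
semialgebraic optimization. \emph{SIAM Journal on Optimization}, 2016.

\bibitem[Gunasekar et~al.(2018)]{Gunasekar}
S.~Gunasekar, J.~D.~Lee, D.~Soudry and N.~Srebro. Implicit bias of gradient
descent on linear convolutional networks. \emph{NeurIPS}, 2018.

\bibitem[Ji and Telgarsky(2020)]{JT}
Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning.
\emph{NeurIPS}, 2020.

\bibitem[Lai and Song(2025)]{LS}
L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal
structures. arXiv:2511.06868, 2025.

\bibitem[Li(2026)]{Li}
J.~Li. Nonminimizing attraction of stochastic subgradient methods on
semialgebraic functions. arXiv:2610.11298, 2026.

\bibitem[Lyu and Li(2020)]{LL}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural
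networks. \emph{ICLR}, 2020.

\bibitem[Schechtman(2024)]{Sch}
S.~Schechtman. The gradient's limit of a definable family of functions admits a
variational stratification. Preprint, 2024.

\bibitem[Schechtman and Schreuder(2025)]{SS}
S.~Schechtman and N.~Schreuder. The late-stage training dynamics of
(stochastic) subgradient descent on homogeneous neural networks.
arXiv:2502.05668, 2025.

\bibitem[Soudry et~al.(2018)]{Soudry}
D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit
bias of gradient descent on separable data. \emph{JMLR}, 2018.

\bibitem[van~den Dries(1998)]{vdD}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge
University Press, 1998.

\bibitem[Vardi et~al.(2022)]{VSS}
G.~Vardi, O.~Shamir and N.~Srebro. On margin maximization in linear and ReLU
networks. \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:init}}\label{app:init}

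By (S2), finitely many connected open sets, on which all the $p_i$ are
analytic, cover $\R^d$ up to a null set. Let $\mathcal N$ be the union of this
null set, the origin, and the null set where $\mathsf a_i\ne\nabla p_i$ for
some $i$.

For a batch $B$, put $\mathcal L_B=n_b^{-1}\sum_{i\in B}\ell\circ p_i$. Pick a
point in each of the open sets. Discard the finitely many $\gamma$ for which
$1/\gamma$ is an eigenvalue of some $\nabla^2\mathcal L_B$ at one of these
points. For the other $\gamma$, the analytic function
$\det(I-\gamma\nabla^2\mathcal L_B)$ vanishes only on a null set. Outside a
null set, each update map thus agrees with a local diffeomorphism, so the
preimage of a null set is null. There are countably many finite sequences of
batches. Hence the set of $w_0$ from which $\mathcal N$ can be reached is null.
\hfill$\blacksquare$

\section{Generic datasets}\label{app:generic}

We first establish an envelope formula. Let $\omega=(t,A)$, with
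$t\in(0,\infty)^n$ and $A$ an invertible $d_0\times d_0$ matrix. Put
\[
T_A(W,\theta)=(WA,\theta),\qquad p_i^\omega(w)=t_i\,p_i(T_Aw).
\]
If the first layer is not fully connected, $A$ is omitted throughout and $T_A$
is the identity. Under Assumption~\ref{a:3}, the $p_i^\omega$ are the signed
predictions on the dataset $\omega X=(t_iAx_i)_i$.

To a KKT pair $(u,\lambda)$ of $(p_i^\omega)$ we associate the multiple $w$ of
$u$ with margin one, and $\alpha=\lambda\norm w^2/L$. The margin of $u$ is then
$\norm w^{-L}$, and by homogeneity
\begin{equation}\label{eq:kkt}
w=\sum_i\alpha_it_i\,T_A^*g_i,\qquad g_i\in\partial p_i(T_Aw),\qquad
t_i\,p_i(T_Aw)=1\ \text{ if }\alpha_i>0.
\end{equation}

\begin{lemma}\label{lm:env}
Along a $C^1$ curve $(\omega,w,\alpha)$ of solutions of~\eqref{eq:kkt} on which
the support of $\alpha$ is constant, almost everywhere,
\begin{equation}\label{eq:env}
\frac d{ds}\frac{\norm w^2}2=-\sum_i\alpha_i\frac{\dot t_i}{t_i}
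-\ip{W^\top W}{\dot AA^{-1}}.
\end{equation}
In particular, under Assumption~\ref{a:1} alone, KKT pairs have finitely many
margin values.
\end{lemma}

\begin{proof}
The derivative of $T_Aw$ is $T_A\big(\dot w+(W\dot AA^{-1},0)\big)$. For $i$ in
the support of $\alpha$, differentiating $t_ip_i(T_Aw)=1$ with the chain
rule~\eqref{eq:chain} gives
\[
\frac{\dot t_i}{t_i}+\big\langle t_iT_A^*g_i,\ \dot w+(W\dot AA^{-1},0)
\big\rangle=0.
\]
Multiplying by $\alpha_i$ and summing gives~\eqref{eq:env}.

For fixed $\omega$, the values of $\norm w$ form a semialgebraic set. If this
set were infinite, it would contain an interval. Then (S2) and (S3) would
provide a curve as above with $\omega$ constant and $\norm{w(s)}=s$, which
contradicts~\eqref{eq:env}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For each of the two assertions, the set $\mathcal B$ of datasets on which it
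fails is semialgebraic. By (S1), it suffices to show that $\mathcal B$ is null.
We will show that, for every $X$, we have $\omega X\notin\mathcal B$ for almost
every $\omega$. By Fubini's theorem, $\omega^{-1}\mathcal B$ is then null for
some $\omega$. Since $\omega$ acts as a linear isomorphism, $\mathcal B$ is
null as well.

\emph{Point i).} Here we only use $\omega=t$. We first partition the open set
$[\min_ip_i>0]$ into finitely many analytic manifolds $\mathcal M$ on which
every $p_i$ is analytic and every $\partial p_i$ is inner semicontinuous. The
latter means that $\dist(g,\partial p_i(w'))\to0$ whenever
$g\in\partial p_i(w)$ and $w'\to w$ within $\mathcal M$.

Such a partition exists by generic continuity of semialgebraic set-valued maps
\citep{DP}, and the argument is short. On a semialgebraic manifold, inner
semicontinuity holds wherever the functions $\dist(g,\partial p_i(\cdot))$,
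$g\in\mathbb Q^d$, are all continuous. By (S2), this is almost everywhere. The
set where it fails is semialgebraic, so it has smaller dimension. One removes
its closure and continues by induction on the dimension.

By Sard's theorem, almost every $t$ has the following property: for every
$\mathcal M$ and every nonempty $I\subset\{1,\dots,n\}$, the vector
$(t_i)_{i\in I}$ is a regular value of $(1/p_i)_{i\in I}$ restricted to
$\mathcal M$. Fix such a $t$, and let $\sm=\min_it_ip_i$. By homogeneity, it
suffices to consider a point $w$ with $\sm(w)=1$. Let $I$ be its set of active
indices and let $\mathcal M$ contain $w$.

Since $1/p_i(w)=t_i$ for $i\in I$, the map $(p_i)_{i\in I}$ restricted to
$\mathcal M$ is a submersion at $w$. For each $i\in I$, there are thus points
$w'\to w$ in $\mathcal M$ at which $i$ is the \emph{only} active index. At
these points, $\partial\sm(w')=t_i\partial p_i(w')$. Inner semicontinuity and
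the closed graph of $\partial\sm$ give $t_i\partial p_i(w)\subset\partial\sm(w)$.
This proves one inclusion, and the other always holds.

\emph{Point ii).} Suppose that the semialgebraic set
$\{\omega:\omega X\in\mathcal B\}$ has nonempty interior. By (S2) and (S3), on
a smaller open set there are two analytic solutions $(w,\alpha)$ and
$(w',\alpha')$ of~\eqref{eq:kkt}, with constant supports, such that at every
$\omega$
\[
\norm w=\norm{w'}\qquad\text{and}\qquad
(\alpha,W^\top W)\ne(\alpha',W'^\top W').
\]
Apply~\eqref{eq:env} along the coordinate lines. By Fubini's theorem, at almost
every $\omega$ the differential of $\norm w^2$ determines $\alpha$ and
$W^\top W$, and the same formula holds for $w'$. The two differentials are
equal, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Lagrangian pairs are KKT pairs. By Proposition~\ref{prop:generic}, every
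$(u,\lambda)\in\cK$ satisfies $L\sm(u)u\in\partial\sm(u)$ and
$\lambda=\lambda^\mu$, and $U^\top U=\Sigma^\mu$ if the first layer is fully
connected. Points i)--iii) now follow from Theorem~\ref{thm:lagr}.

For point iv), we use the notation of Section~\ref{sec:proof}. Let
$f=q_{\lambda^\mu}$ and
\[
K_j=\rho_{k_j}\big(f(u_{k_j})-S_j\big)+\sum_i\lambda_i^\mu\log\lambda_i^\mu.
\]
This is the Kullback--Leibler divergence of $\lambda^\mu$ from the vector of
ratios in~\eqref{eq:gibbs} at step $k_j$. By point i), $f=\mu$ and
$\nabla f=0$ at every limit point of $(u_k)$. Hence $f(u_{k_j})-S_j\to0$ and,
by continuity of the gradient, $f(u_{k_{j+1}})-f(u_{k_j})=o(h_j)$.
With~\eqref{eq:ascent} and $\rho_{k_{j+1}}-\rho_{k_j}=O(\rho_{k_j}h_j)$, we
obtain
\[
K_{j+1}-K_j\le\rho_{k_j}h_j\big(o(1)-\norm{V_j}^2\big).
\]

Along any subsequence with $V_j\to0$, we have $\lambda_{k_j}\to\lambda^\mu$ and
thus $K_j\to0$. Such subsequences exist by~\eqref{eq:slow}. Fix $\epsilon>0$.
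For large $j$, the inequality $K_j\ge\epsilon$ forces $\norm{V_j}$ to stay away
from zero, so $K_{j+1}\le K_j$. In all cases $K_{j+1}\le K_j+o(1)$. Since
$K_j<\epsilon$ infinitely often, $\limsup K_j\le\epsilon$. Therefore $K_j\to0$
and $\lambda_k\to\lambda^\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

A \emph{pattern} declares, for each sample $i$ and neuron $j$
of~\eqref{eq:net}, which patches are active. Given a pattern, let
\[
\phi_{ij}=y_i\sum_{s\text{ active}}x_i^s,\qquad\phi_i=(\phi_{ij})_{j\le J},
\qquad\tp_i(w)=\sum_ja_j\ip{\phi_{ij}}{v_j}.
\]
The polynomial $\tp_i$ equals $p_i$ wherever the pattern is realized. All three
examples follow from one criterion.

\begin{lemma}\label{lm:attr}
Consider a pattern, numbers $\alpha_i>0$ and $c_j>0$, and signs $\tau_j$. Put
$G_j=\sum_i\alpha_i\phi_{ij}$ and $\mathsf B_{ij}=\ip{\phi_{ij}}{G_j}$. Let
$\xi$ be a patch of a positive sample $i_0$, declared active for a neuron $j_0$
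with $\tau_{j_0}=1$. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item The norms $\norm{G_j}$ are all equal, and the entries of $\mathsf Bc$ are
all equal.
\item The $\phi_i$ are linearly independent, and $\mathsf B$ has rank $J$.
\item Apart from the patch $\xi$ for the neuron $j_0$, the number
$\tau_j\ip{G_j}{x_i^s}$ is positive for active patches and negative for nonzero
inactive ones.
\item There is a probability vector $(\pi_i)_{i\ne i_0}$ such that
$\phi_{i_0}-\sum_i\pi_i\phi_i$ equals $\xi$ in block $j_0$ and zero elsewhere,
and $\alpha_{i_0}<\prod_i\alpha_i^{\pi_i}$.
\end{enumerate}
Then the direction $u^*$ of the weights $a_j=\tau_j\sqrt{c_j}$,
$v_j=a_jG_j/\norm{G_j}$ is a spurious attractor.
\end{lemma}

\begin{proof}
Let $\Gamma>0$ be the common norm in (a), and let
$\lambda^*=\alpha/\sum_i\alpha_i$. By (a), the $\tp_i(u^*)$ have a common value
$\mu$, and
\begin{equation}\label{eq:stat}
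\sum_i\alpha_i\nabla\tp_i(u^*)=\Gamma u^*.
\end{equation}
Euler's identity gives $\mu>0$. By (b), the gradients $\nabla\tp_i(u^*)$ are
linearly independent. By (d),
\begin{equation}\label{eq:gap}
\tp_{i_0}(w)-\sum_i\pi_i\tp_i(w)=a_{j_0}\ip{v_{j_0}}\xi.
\end{equation}

\emph{The direction $u^*$ is not critical.} Near $u^*$, condition (c) gives
$p_i=\tp_i$ for $i\ne i_0$, and
\[
p_{i_0}=\sum_i\pi_i\tp_i+a_{j_0}\sigma(\ip{v_{j_0}}\xi)
\ge\min_{i\ne i_0}\tp_i.
\]
Thus $\sm=\min_{i\ne i_0}\tp_i$ near $u^*$. In particular $\sm(u^*)=\mu$, and
$\partial\sm(u^*)$ lies in the span of the $\nabla\tp_i(u^*)$ with $i\ne i_0$.
By~\eqref{eq:stat}, independence and $\alpha_{i_0}>0$, this span does not
contain $u^*$.

\emph{It is an isolated maximizer of the polynomial model.} Let
$\tilde\sm=\min_i\tp_i$. On the sphere,
\[
\sum_i\alpha_i\tp_i=\sum_ja_j\ip{G_j}{v_j}\le\Gamma/2,
\]
with equality if and only if $v_j=a_jG_j/\Gamma$ for all $j$. Hence $u^*$
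maximizes $\tilde\sm$ on the sphere. At any maximizer, equality holds and all
the $\tp_i$ equal $\mu$. Since $\mathsf B$ has rank $J$, this determines the
$a_j^2$, so there are finitely many maximizers. By Lemma~\ref{lm:env} and
continuity, a KKT direction of the model $(\tp_i)$ close enough to $u^*$ has
margin $\mu$, and therefore equals $u^*$.

\emph{Two Lyapunov functions.} Write $\rho=\norm w^2$ and $u=w/\norm w$, and
define
\[
Q=-\log\sum_ie^{-\tp_i},\quad\lambda_i=e^{Q-\tp_i},\quad
g=\nabla Q=\sum_i\lambda_i\nabla\tp_i,\quad S=\frac Q\rho,\quad
K=\sum_i\lambda_i^*\log\frac{\lambda_i^*}{\lambda_i}.
\]
We have $\tilde\sm(u)-\rho^{-1}\log n\le S\le\tilde\sm(u)$. Also
$\ip wg=2\sum_i\lambda_i\tp_i\ge2Q$. As in \citet{LL}, wherever $\tilde\sm>0$,
\begin{equation}\label{eq:S}
\ip{\nabla S}g=\frac{\rho\norm g^2-2Q\ip wg}{\rho^2}
\ge\frac{\ip wg(\ip wg-2Q)}{\rho^2}\ge0.
\end{equation}

Next, $\nabla K=g^*-g$, where $g^*=\sum_i\lambda_i^*\nabla\tp_i$. At $u^*$, the
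number $\ip{\nabla\tp_i}{g^*}=4\mu^2$ does not depend on $i$. Together with the
independence of the gradients, this gives, for $u$ near $u^*$,
\begin{align}
\ip{\nabla K}g&=-\norm{g-g^*}^2-\ip{g-g^*}{g^*}\nonumber\\
&\le-\rho\norm{\lambda-\lambda^*}
\big(C^{-1}\norm{\lambda-\lambda^*}-C\norm{u-u^*}\big).\label{eq:K}
\end{align}

By (d), we can fix $\epsilon>0$ such that $K<\epsilon$ implies
$\lambda_{i_0}<\prod_i\lambda_i^{\pi_i}$. The left-hand side of~\eqref{eq:gap}
is then positive. Next, fix $r>0$ so small that the following holds for
$\norm{u-u^*}\le2r$:
\begin{itemize}
\item the strict signs in (c) persist, $a_{j_0}>0$ and $\tilde\sm(u)\ge\mu/2$;
\item $u^*$ is the only KKT direction and the only maximizer of the polynomial
model;
\item the right-hand side of~\eqref{eq:K} is nonpositive when
$K\ge\epsilon/3$.
\end{itemize}
On the set $\mathcal O=\{w:\norm{u-u^*}<r,\ K<\epsilon\}$,
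identity~\eqref{eq:gap} gives $\ip{v_{j_0}}\xi>0$. The pattern is therefore
realized on $\mathcal O$, and there the network and the polynomial model have
the same updates.

\emph{The iterates stay in $\mathcal O$.} The map $(\tp_i)_i$ is a submersion
at $u^*$. By homogeneity, for large $R$ we can solve
$\tp_i(w)=R-\log\lambda_i^*$ for all $i$, with $u\to u^*$ as $R\to\infty$. At
these points $K=0$, while $\rho\to\infty$ and $S\to\mu$. We take $w_0$ in a
neighborhood of such a point, small enough that $K<\epsilon/3$ and that the
three limits hold uniformly. Below, constants may depend on $\gamma$ but not on
$R$.

Let $\nu$ be the exit time of $\mathcal O$, and let
$\kappa_k=\gamma e^{-Q(w_k)}/n$. For $k<\nu$, we have
$\kappa_k\le\gamma e^{-\mu\rho_k/2}$, and the $\lambda_i(w_k)$ are bounded away
from zero. For both losses and large $R$, it follows that
\[
\norm{w_{k+1}-w_k}\le C\kappa_k\sqrt{\rho_k},\qquad
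\kappa_k/C\le\rho_{k+1}-\rho_k\le1,
\]
and that the conditional mean of $w_{k+1}-w_k$ is
$\kappa_k\big(g(w_k)+O(\sqrt{\rho_k}e^{-\mu\rho_k/2})\big)$. The first two
derivatives of $S$ and $K$ grow at most polynomially in $\rho$. Hence, for
$F\in\{S,K\}$,
\[
F(w_{k+1})-F(w_k)=\kappa_k\ip{\nabla F(w_k)}{g(w_k)}+\chi_{k+1}
+O\big(\kappa_ke^{-\mu\rho_k/4}\big),
\]
where the $\chi_{k+1}$ are martingale increments with
$\chi_{k+1}^2\le C\kappa_ke^{-\mu\rho_k/4}$. Comparison with an integral gives
\[
\sum_{k<\nu}\kappa_ke^{-\mu\rho_k/4}
\le C\sum_{k<\nu}(\rho_{k+1}-\rho_k)e^{-\mu\rho_k/4}\le C'e^{-\mu\rho_0/4}.
\]

By Doob's inequality, with probability tending to one as $R\to\infty$, the
partial sums of the martingale terms and of the remainders are uniformly $o(1)$
up to time $\nu$. Single increments of $K$ and of $u_k$ are uniformly $o(1)$ as
well. On this event, \eqref{eq:S} gives $\tilde\sm(u_k)\ge\mu-o(1)$ for
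$k\le\nu$, which excludes $r\le\norm{u_k-u^*}\le2r$. Likewise, the drift of $K$
is nonpositive above $\epsilon/3$, so $K(w_k)\le\epsilon/3+o(1)$ for
$k\le\nu$. Hence $\nu=\infty$ on this event, for large $R$.

On $[\nu=\infty]$, the iterates are those of the polynomial model, and
$\tilde\sm(u_k)\ge\mu/2$. By Theorem~\ref{thm:SS} applied to this model, their
limit directions are almost surely KKT directions. The only one available is
$u^*$.
\end{proof}

It remains to exhibit the three certificates.

\paragraph{Case i).}
Take $\zeta$ and $\xi$ as in~\eqref{eq:toy}, and the positive samples
$x_1=(\zeta,0)$ and $x_2=(\zeta,\xi)$. Declare the nonzero patches active, so
that $\phi_1=(1,\varepsilon)$ and $\phi_2=(-3,\varepsilon)$. With
$\alpha=(3,1)$ we get $G_1=(0,4\varepsilon)$. Conditions (a)--(d) hold with
$c_1=\tau_1=\pi_1=1$ and $i_0=2$, and $\sm(u^*)=\varepsilon/2$. The margin is
positive exactly when $a>0$ and $\ip v\zeta>0$, and it then equals
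$a\ip v\zeta$. Its only critical direction in this set is
$(1,\zeta/\norm\zeta)/\sqrt2$, with value $\norm\zeta/2\ge1/2$.

\paragraph{Case ii).}
Let $e_1,e_2,e_3\in\R^2$ have mutual angles $2\pi/3$ and squared norms $100$,
$103$ and $101$. Their pairwise inner products are at most $-50$. Consider the
following dataset and pattern.
\[
\begin{array}{c|c|c|c|c}
i&x_i&y_i&\alpha_i&\text{active neurons}\\\hline
1&(1,3,0,0)&+&2&1,3\\
2&(-1,1,0,0)&-&2&1,3\\
3&(1,1,0,0)&+&1&1,2,3\\
4&(-4,-3,e_1)/90&+&90&1\\
5&(0,-2,e_2)/105&+&105&2\\
6&(5,7,e_3)/115&-&115&3
\end{array}
\]
Take $\tau=(1,1,-1)$ and $c=(1,1,1)$. Then
\[
G_1=(1,2,e_1),\qquad G_2=(1,-1,e_2),\qquad G_3=-(0,2,e_3).
\]
These vectors have squared norm $105$, and every entry of $\mathsf Bc$ equals
$1$. This is (a). The last three samples activate distinct neurons, so the last
three rows of $\mathsf B$ form the identity matrix. They are also the only
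samples with nonzero last coordinates, and $\phi_1,\phi_2,\phi_3$ are
independent, which gives (b). Condition (c) is read from the table, with
$i_0=3$ and $j_0=2$. Finally, $x_3=(x_1-x_2)/2$ gives (d), with
$\pi_1=\pi_2=1/2$.

\paragraph{Case iii).}
Each scalar patch $z$ is replaced by $(z,1)$. Take
\[
x_1=(-1,-1),\quad x_2=(-\tfrac34,-3),\quad x_3=(-3,-3),\quad
x_4=(-\tfrac14,1),\quad x_5=(\tfrac14,\tfrac23),
\]
with $y_4=-1$ and the other labels positive. Neuron $1$ is active on all
patches, neuron $2$ on those with $z\ge-3/4$, and neuron $3$ on those with
$z\ge2/3$. Let $\tau=(1,1,-1)$, $\alpha=(\frac52,1,2,86,93)$ and
$c=(\frac{25}2,27,145)$. Then
\[
G_1=(0,25),\qquad G_2=(20,15),\qquad G_3=(-24,7),
\]
all of norm $25$. The first three rows of $\mathsf B$ equal $(50,0,0)$, and the
last two are $(-50,-45,17)$ and $(50,\frac{145}3,-9)$. Thus $\mathsf B$ has
rank $3$, and every entry of $\mathsf Bc$ equals $625$.

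The vectors $\phi_1,\phi_3$ span the first block, $\phi_2$ has a nonzero second
block and a zero third block, and the third blocks of $\phi_4,\phi_5$ are
independent. So (a) and (b) hold. The three filters are $25$, $20z+15$ and
$24z-7$, which gives (c) with $i_0=j_0=2$ and $\xi=(-\frac34,1)$. The patches
of $x_1,x_2,x_3$ sum to $-2$, $-\frac{15}4$ and $-6$. Hence (d) holds with
$\pi_1=\frac9{16}$ and $\pi_3=\frac7{16}$.

Now perturb the ten input values, keeping the same active patches. Condition
(a) follows from the system $(\mathsf Bc)_i=625$, $\norm{G_j}^2=625$ in the
unknowns $(\alpha,c)$. Its Jacobian is
\[
\begin{pmatrix}H&\mathsf B\\2\mathsf B^\top&0\end{pmatrix},\qquad
H_{ii'}=\sum_jc_j\ip{\phi_{ij}}{\phi_{i'j}}.
\]
By (b), $H$ is positive definite and $\mathsf B$ has full column rank, so this
matrix is invertible. The implicit function theorem gives a nearby solution for
every nearby dataset. Conditions (b) and (c), and the inequality in (d), are
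open. The identity in (d) persists too: the patch sum of $x_2$ remains a convex
combination of those of $x_1$ and $x_3$, and the bias coordinate of
$\phi_{i1}$ equals $2$ for $i=1,2,3$. Lemma~\ref{lm:attr} therefore applies on
an open set of datasets. \hfill$\blacksquare$

\end{document}
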